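# Determinant Optimization Finds Nearly Invariant Subspaces of Every Complex Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal components can be found by maximizing a ratio of determinants, a program without spurious local optima. We ask what volume can do for a non-Hermitian matrix $A\in\mathbb C^{n\times n}$, where one seeks an invariant subspace and the classical guarantees depend on eigenvalue gaps and conditioning. Let $\|A\|\le1$. We show that every complex shift $z$ that locally maximizes the normalized volume of $(A-zI)^kX$ yields a $p$-dimensional subspace with Frobenius residual at most $2\sqrt{p/k}$. One random shift does as well in mean square, from every starting subspace. The same determinant gives two sharp results on matrix-vector products. For matrices with numerical range in a given ellipse $\Omega$, the deterministic worst-case number of products needed for residual $\varepsilon$, over all dimensions, is $(1+o(1))\,p\,\mathrm{area}(\Omega)/(\pi\varepsilon^2)$. From a random vector, $N$ Krylov steps give with high probability an approximate eigenpair with residual $O(\sqrt{\log (nN)}/N)$. This order is exact for that Krylov space when $\log n\le N\le n^{1/4}$. All results concern backward error in exact arithmetic.

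## 1 Introduction

Let $A\in\mathbb C^{n\times n}$ be a matrix that advances $n$ features by one time step, such as a transition matrix or a linearized dynamical system. A reduction to $p\le n$ dimensions is consistent with the dynamics when the chosen subspace $\mathcal Y$ satisfies $A\mathcal Y\subseteq\mathcal Y$. Writing $P$ for the orthogonal projector onto $\mathcal Y$, we measure the failure of this condition by the *residual*

$$\operatorname{res}(\mathcal Y)=\|(I-P)AP\|_F. \tag{1}$$

Here $\|\cdot\|_F$ is the Frobenius norm. Below, $\|\cdot\|$ is the spectral norm and $A^*$ is the conjugate transpose. The residual is a backward error: it is the least $\|E\|_F$ for which $\mathcal Y$ is invariant under $A+E$. The task is therefore the program

$$\arg\min\{\operatorname{res}(\mathcal Y):\ \dim\mathcal Y=p\}, \tag{2}$$

whose optimal value is zero by Schur's theorem.

For a covariance matrix, principal component analysis (PCA) solves Program (2). Hauser, Eftekhari and Matzinger [1] showed that PCA can be performed by maximizing the volume ratio $\det(X^*A^*AX)/\det(X^*X)$, and that every local maximizer of this ratio is global. For a general matrix, however, these maximizers span singular subspaces, which need not be invariant.

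One then turns to subspace iteration, the QR algorithm or Arnoldi's method. Their classical error bounds involve an eigenvalue gap and a measure of non-normality, and either can make the bounds vacuous. This leaves two questions. Is there a volume principle for invariant subspaces that holds for every matrix? And how many matrix-vector products does such a subspace cost?

## 2 Main Results and Prior Art

Let $\mathbb C^{n\times p}_p$ denote the $n\times p$ matrices of rank $p$, and abbreviate $A-zI$ to $A-z$. For an integer $k\ge1$, define the *shifted volume function*

$$g_k(X,z)=\frac{\det\big(X^*((A-z)^k)^*(A-z)^kX\big)}{(1+|z|^2)^{kp}\,\det(X^*X)}, \tag{3}$$

and put $\mathcal Y_k(X,z)=\operatorname{range}((A-z)^kX)$. This is the subspace produced by $k$ steps of subspace iteration with the fixed shift $z$.

The function $g_k$ depends on $X$ only through its range. In the variable $w=1/z$ it has the same form, with $I-wA$ in place of $A-z$. It therefore extends smoothly to $z=\infty$, where we set $\mathcal Y_k=\operatorname{range}(X)$. By compactness, the program

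$$\arg\max\{g_k(X,z):\ X\in\mathbb C^{n\times p}_p,\ z\in\mathbb C\cup\{\infty\}\} \tag{4}$$

has solutions.

The reason for expecting invariance is geometric. A subspace that is not invariant turns as $z$ moves, and this gives the logarithm of the volume a positive Laplacian of order at least $k^2\operatorname{res}^2$. The normalization offsets only an amount of order $kp$. At a local maximum, the first effect cannot exceed the second.

**Theorem 1.** *Let $\|A\|\le1$, $1\le p\le n$ and $k\ge1$.*

*i) If $(X,z)$ is a local maximizer of Program (4), or merely if $z$ is a local maximizer of $g_k(X,\cdot)$, then $\mathcal Y_k(X,z)$ has dimension $p$ and*
$$\operatorname{res}(\mathcal Y_k(X,z))^2\le 4p/k.$$

*ii) Let $z$ be uniform on the Riemann sphere, that is, with density $\pi^{-1}(1+|z|^2)^{-2}$. Then for every $X\in\mathbb C^{n\times p}_p$,*
$$\mathbb E\operatorname{res}(\mathcal Y_k(X,z))^2\le 4p/k.$$

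*iii) For $n=p(k+2)$ there are $A$ and $X$, with $\|A\|=1$, such that every $p$-dimensional subspace of $\operatorname{range}[X,AX,\dots,A^kX]$ has squared residual at least $p/(k+1)$.*

Part i) does not assert that local maximizers are global. It says that none of them is spurious for the purpose at hand, since each solves Program (2) to the stated accuracy. The accuracy does not depend on $n$, on the spectrum, on the eigenvectors or on the starting point. By Part iii), no other choice of shifts or polynomial filters of degree $k$ improves its worst-case order.

Part ii) has two consequences for classical algorithms. For the second, let $v(\mathcal Y)$ be the geometric mean of the singular values of $A-z$ restricted to $\mathcal Y$. Let $\gamma$ be the geometric mean of the $p$ largest numbers $|\lambda_i(A)-z|$. This is the largest value of $v$ on an exactly invariant $p$-dimensional subspace.

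**Corollary 2.** *Let $\|A\|\le1$.*

*i) Run the QR algorithm with one fixed shift, drawn uniformly from the Riemann sphere. Its $k$-th iterate $(a^{(k)}_{ij})$ satisfies*
$$\mathbb E\sum_{i>j}(i-j)\,|a^{(k)}_{ij}|^2\le 2n(n-1)/k.$$

*ii) Let $0<\varepsilon,\delta\le1$. Draw $\operatorname{range}(X)$ uniformly and, independently, draw $z$ uniformly from the disc $|z|\le\delta$. Suppose that*
$$k\ge10\varepsilon^{-1}\log(en)+340\,\varepsilon^{-3}\delta^{-2}\log(ek).$$
*Then with probability at least $0.9$, some $\mathcal Y_j=\operatorname{range}((A-z)^jX)$ with $0\le j<k$ satisfies both $\operatorname{res}(\mathcal Y_j)^2\le2p\varepsilon^2$ and $v(\mathcal Y_j)\ge\gamma-\varepsilon$.*

Applying the volume function to a whole Krylov space gives the exact constant. Define the *defect* of a subspace $\mathcal K$ as $\dim(\mathcal K+A\mathcal K)-\dim\mathcal K$. The Krylov space $\mathcal K_N(A,b)=\operatorname{span}\{b,Ab,\dots,A^{N-1}b\}$ has defect at most one. A block Krylov space has defect at most its block size.

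**Theorem 3.** *Let $\Omega\subset\mathbb C$ be compact and convex, with area $|\Omega|$ and perimeter $\ell$. The perimeter of a segment is twice its length.*

*i) Suppose that the numerical range $\{x^*Ax:\|x\|=1\}$ lies in $\Omega$. Every subspace $\mathcal K$ of dimension $N\ge p$ and defect at most $m$ contains a $p$-dimensional subspace $\mathcal Y$ with*
$$\operatorname{res}(\mathcal Y)\le\sqrt p\,\Big(\sqrt{\nu|\Omega|}+5\nu\ell\Big),\qquad \nu=\frac{m}{\pi(N-p+1)}.$$

*ii) Let $\Omega$ be a filled ellipse and let $n\ge(N+2)(N+p)$. Consider any deterministic algorithm that accesses $A$ through $N$ adaptively chosen products with $A$ or $A^*$ and returns a $p$-dimensional subspace $\mathcal Y$. For some $A$ with numerical range in $\Omega$,*
$$\operatorname{res}(\mathcal Y)^2\ge\frac{p\,|\Omega|}{\pi(N+1)}.$$

For $N\le n$, Arnoldi's process uses $N$ products to build an $N$-dimensional space of defect at most one, together with the action of $A$ on it. On breakdown it continues with any new vector. Hence, for an ellipse of positive area, the deterministic number of products needed to guarantee residual $\varepsilon$ in all dimensions is

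$$(1+o(1))\,\frac{p\,|\Omega|}{\pi\varepsilon^2}\qquad(\varepsilon\to0).$$

For Hermitian matrices the area vanishes, and the perimeter term gives the faster rate $1/N$. A random start recovers that rate for every matrix, up to a logarithmic factor that we determine. Write $\varrho(A)$ for the spectral radius.

**Theorem 4.** *Let $b$ be uniform on the unit sphere of $\mathbb C^n$, and let $N\ge1$.*

*i) Let $\|A\|\le1$, $0<\eta<1$ and $L=\log(4nN/\eta)$. With probability at least $1-\eta$, there are a unit vector $x\in\mathcal K_N(A,b)$ and $\lambda\in\mathbb C$ such that*
$$\|Ax-\lambda x\|\le\frac{29\sqrt L}{N},\qquad |\lambda|\ge\varrho(A)-\frac{32L}{N}.$$

*ii) Let $t$ be an integer with $1\le t\le N$ and $n\ge128N^32^t$. There is a diagonal $A$ with $\|A\|\le1$ such that, with probability at least $1/2$, all unit $x\in\mathcal K_N(A,b)$ and all $\lambda$ satisfy $\|Ax-\lambda x\|\ge\sqrt t/(8N)$.*

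For large $n$ and $\log n\le N\le n^{1/4}$, we may take $t=\lfloor\frac14\log_2n\rfloor-7$. In this range the worst-case residual of a random Krylov space therefore has the exact order $\sqrt{\log n}/N$.

The vectors in Theorems 3 and 4 can be extracted without further products. For each $\lambda$, the best residual in a Krylov space is the least singular value of the shifted rectangular Arnoldi matrix, as in [12, 13]. Our results bound residuals and say nothing about the distance to an invariant subspace of $A$ itself. We do not analyze rounding errors.

The volume function comes from [1], and [2] extends its landscape theory to other symmetric functions. For non-Hermitian matrices, the classical bounds for subspace iteration [3, §7.3] and for restarted Krylov spaces [4] require spectral separation and depend on non-normality. Ordinary Ritz values can behave arbitrarily [5].

Gap-free theory is well developed for Hermitian matrices. Kuczyński [6] studied the least residual in a Krylov space, and Kuczyński and Woźniakowski [7] analyzed random starts. Theorems 3 and 4 are counterparts of their results for arbitrary matrices. The closest non-Hermitian work known to us consists of the gap-free estimates of the numerical range by Chen and Urschel [8], which depend on the conditioning of the eigenbasis, and the spectral radius algorithm of Shah, Srivastava and Zeng [9], which randomly perturbs the matrix. The dense algorithms in [10, 11] depend only polylogarithmically on the accuracy, and in that respect they are much stronger than Corollary 2.i). They use a random perturbation or a bound on the eigenvector condition number.

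Several of our tools are old. Lemma 5 is the classical formula for the curvature and degree of a holomorphic curve [14], whose use in operator theory goes back to Cowen and Douglas [15]. The link between area and the commutator $A^*A-AA^*$ is suggested by the inequalities of Putnam [16] and of Berger and Shaw [17]. The adversary in Theorem 3.ii) is a resisting oracle in the sense of [18]. To our knowledge, the resulting convergence rates and their sharpness are new.

## 3 Technical Details

For an orthogonal projector $P$, write $P^\perp=I-P$. Two orthogonal projectors of the same rank $p$ satisfy

$$\|P_1^\perp P_2\|_F^2=p-\operatorname{tr}(P_1P_2)=\|P_2^\perp P_1\|_F^2. \tag{5}$$

We write $d^2z$ for area measure and $\mathcal L=\partial_z\partial_{\bar z}$ for one quarter of the Laplacian. Thus $\mathcal L|z|^2=1$ and $\mathcal L\log(1+|z|^2)=(1+|z|^2)^{-2}$.

**Lemma 5.** *Let $F(z)$ be an $n\times p$ matrix polynomial that has rank $p$ for some $z$, and put $u=\log\det(F^*F)$. Wherever $F$ has rank $p$,*
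$$\mathcal Lu=\|P^\perp F'(F^*F)^{-1/2}\|_F^2, \tag{6}$$
*where $P$ projects onto $\operatorname{range}(F)$. Let $d$ be the largest degree of a $p\times p$ minor of $F$. The integral of (6) over these points is at most $\pi d$, with equality if $F$ has rank $p$ everywhere.*

**Proof:** Put $G=F^*F$. Then $\partial_zu=\operatorname{tr}(G^{-1}F^*F')$, and differentiating in $\bar z$ gives
$$\mathcal Lu=\operatorname{tr}(G^{-1}F'^*F')-\operatorname{tr}(G^{-1}F'^*FG^{-1}F^*F').$$
Since $P=FG^{-1}F^*$, this is (6).

By the Cauchy–Binet formula, $\det G$ is the sum of the squared moduli of the minors. Write the minors as $h\xi_J$, where $h$ is their greatest common divisor. The function $\tilde u=\log\sum_J|\xi_J|^2$ is smooth on $\mathbb C$, and $\mathcal L\tilde u=\mathcal Lu$ away from the zeros of $h$. On $|z|=r$, its radial derivative is $2(d-\deg h)/r+O(r^{-2})$. Green's formula gives $\int\mathcal L\tilde u\,d^2z=\pi(d-\deg h)$. If the rank is $p$ everywhere, then $h$ is constant. $\square$

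The next two lemmas estimate (6) in opposite directions. For a high power of $A-z$, a large residual forces large curvature. For the first power on a space of small defect, large residuals force small curvature.

**Lemma 6.** *Let $\|A\|\le1$ and $F(z)=(A-z)^kX$. Wherever $F$ has rank $p$,*
$$\mathcal L\log\det(F^*F)\ \ge\ \frac{k^2\operatorname{res}(\mathcal Y_k(X,z))^2}{4(1+|z|^2)^2}.$$

**Proof:** Fix such a point $z$. Multiplying $X$ on the right by a constant invertible matrix changes neither side. We may therefore assume that $Z=(A-z)^{k-1}X$ has orthonormal columns at this point. Then $F=(A-z)Z$, $F'=-kZ$ and $\|F\|\le1+|z|$. With $\theta=\|P^\perp Z\|_F$, Equation (6) gives
$$\mathcal L\log\det(F^*F)\ge k^2\theta^2/(1+|z|)^2 .$$

Since $P^\perp F=0$, we have $P^\perp AZ=zP^\perp Z$. Consequently
$$P^\perp AP=z\,P^\perp ZZ^*P+P^\perp A\,(I-ZZ^*)P .$$
The first term has Frobenius norm at most $|z|\theta$. By (5), the second has Frobenius norm at most $\theta$. Thus $\operatorname{res}(\mathcal Y_k)\le(1+|z|)\theta$. The claim follows from $(1+|z|)^4\le4(1+|z|^2)^2$. $\square$

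**Lemma 7.** *Let $A$ be any square matrix, and let the columns of $Q$ be an orthonormal basis of a subspace of defect at most $m$. Put $F(z)=(A-z)Q$ and $R=(I-QQ^*)AQ$, and let $\sigma(z)$ be the least singular value of $F(z)$. Wherever $\sigma>0$,*
$$0\le\mathcal L\log\det(F^*F)\le m\min\{\sigma^{-2},\ \|R\|\sigma^{-3}\}.$$

**Proof:** Here $F'=-Q$, so (6) is at most $\|P^\perp Q\|_F^2/\sigma^2$. The columns of $U=F(F^*F)^{-1/2}$ are an orthonormal basis of $\operatorname{range}(F)$. By (5), $\|P^\perp Q\|_F$ is the Frobenius norm of
$$(I-QQ^*)U=R(F^*F)^{-1/2}.$$
This matrix has rank at most $m$ and spectral norm at most $\min\{1,\|R\|/\sigma\}$. Its squared Frobenius norm is therefore at most $m\min\{1,\|R\|/\sigma\}$. $\square$

All three lower bounds rest on one family of matrices.

**Lemma 8.** *Let $S$ act on $\mathbb C^{N+1}$ by $Se_j=\omega_je_{j+1}$ for $j\le N$ and $Se_{N+1}=0$, with $\omega_j>0$. Put $\omega_0=0$, and suppose that $\omega_j^2-\omega_{j-1}^2\ge c$ for $1\le j\le N$. For $\alpha\ge\beta\ge0$, let*
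$$T=\tfrac{\alpha+\beta}2S+\tfrac{\alpha-\beta}2S^*.$$
*Let $A$ be an orthogonal direct sum of copies of $T$ and possibly a zero block. If a $p$-dimensional subspace $\mathcal Y$ lies in the span of the first $N$ basis vectors of the copies, then $\operatorname{res}(\mathcal Y)^2\ge\alpha\beta cp$.*

**Proof:** Expanding gives $T^*T-TT^*=\alpha\beta(S^*S-SS^*)$. This matrix is diagonal, and its first $N$ diagonal entries are at least $\alpha\beta c$. If $P$ projects onto $\mathcal Y$, it follows that
$$\alpha\beta cp\le\operatorname{tr}\big(P(A^*A-AA^*)\big)=\|P^\perp AP\|_F^2-\|P^\perp A^*P\|_F^2\le\operatorname{res}(\mathcal Y)^2.\qquad\square$$

We now prove the results of Section 2.

**Proof of Theorem 1:** For Part i), note that $g_k(X,\cdot)$ is nonnegative and can vanish only at eigenvalues of $A$. It is therefore positive at a local maximizer $z$, so $\dim\mathcal Y_k=p$. If $z$ is finite, Lemma 6 gives
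$$0\ge(1+|z|^2)^2\,\mathcal L\log g_k\ \ge\ \tfrac14k^2\operatorname{res}(\mathcal Y_k)^2-kp,$$
which is the claim.

If $z=\infty$, take $X$ with orthonormal columns and apply (6) to $F(w)=(I-wA)^kX$ at $w=0$. Since $F'(0)=-kAX$, we obtain $0\ge k^2\operatorname{res}(\operatorname{range}X)^2-kp$, which is stronger.

For Part ii), the minors of $F=(A-z)^kX$ have degree at most $kp$. Lemmas 6 and 5 give
$$\int\frac{\operatorname{res}(\mathcal Y_k(X,z))^2}{\pi(1+|z|^2)^2}\,d^2z\le\frac4{\pi k^2}\int\mathcal L\log\det(F^*F)\,d^2z\le\frac{4p}k.$$

For Part iii), apply Lemma 8 with $N=k+1$, $\omega_j^2=j/N$ and $\alpha=\beta=1$. Take $p$ copies of $S$, and let the columns of $X$ be their first basis vectors. $\square$

**Proof of Corollary 2:** In both parts, $M=A-z$ is almost surely invertible.

The $k$-th QR iterate is $U^*AU$, where $U$ is the unitary factor in a QR factorization of $M^k$ [3, §7.3]. The first $p$ columns of $U$ span $\mathcal Y_k([e_1,\dots,e_p],z)$, whose squared residual is $\sum_{i>p\ge j}|a^{(k)}_{ij}|^2$. Summing Theorem 1.ii) over $p=1,\dots,n-1$ proves Part i).

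For Part ii), the uniform law on the disc has density at most $4/\delta^2$ relative to the spherical law. Theorem 1.ii) and the bound $\operatorname{res}(\mathcal Y_0)^2\le p$ give
$$\mathbb E\sum_{j<k}\operatorname{res}(\mathcal Y_j)^2\le17p\,\delta^{-2}\log(ek). \tag{7}$$

Write $X=G(G^*G)^{-1/2}$, with $G$ a standard complex Gaussian matrix. By Schur's theorem there is an $n\times p$ matrix $W$ with orthonormal columns, depending only on $A$ and $z$, such that $W^*M=BW^*$ and $|\det B|=\gamma^p$. Put $\Lambda=-p^{-1}\log|\det W^*X|\ge0$.

Hadamard's and Jensen's inequalities give $\mathbb E\log\det G^*G\le p\log n$. Moreover, $|\det W^*G|^2$ is a product of Gamma variables of shapes $1,\dots,p$, each with expected logarithm greater than $-1$. Hence $2\,\mathbb E\Lambda\le\log(en)$.

Volumes multiply along the iteration, so
$$\prod_{j<k}v(\mathcal Y_j)=\det\big((M^kX)^*M^kX\big)^{1/(2p)}\ge|\det W^*M^kX|^{1/p}=\gamma^ke^{-\Lambda}.$$
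Since $\gamma\le2$, the arithmetic mean of the $v(\mathcal Y_j)$ is at least $\gamma e^{-\Lambda/k}\ge\gamma-2\Lambda/k$. Thus some $j<k$ satisfies
$$v(\mathcal Y_j)-\frac{2\operatorname{res}(\mathcal Y_j)^2}{p\varepsilon^2}\ge\gamma-\Delta,\qquad\text{where}\quad\Delta=\frac{2\Lambda}k+\frac{2}{kp\varepsilon^2}\sum_{i<k}\operatorname{res}(\mathcal Y_i)^2 .$$
By (7) and the assumption on $k$, we have $\mathbb E\Delta\le\varepsilon/10$. Markov's inequality gives $\Delta\le\varepsilon$ with probability at least $0.9$. On that event $v(\mathcal Y_j)\ge\gamma-\varepsilon$. Also $v(\mathcal Y_j)\le2$, so $\operatorname{res}(\mathcal Y_j)^2\le\frac32p\varepsilon^2$. $\square$

**Proof of Theorem 3.i):** If $m=0$, then $\mathcal K$ is invariant and Schur's theorem applies. Let $m\ge1$, and consider first $p=1$. In the notation of Lemma 7, let $s=\min_z\sigma(z)$. Some unit $x\in\mathcal K$ and some $z$ satisfy $\|Ax-zx\|=s$, so it suffices to bound $s$. We may assume $s>0$.

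We first show that $\pi\|R\|\le\ell$. Put $H_\phi=\frac12(e^{-i\phi}A+e^{i\phi}A^*)$. For orthonormal vectors $x,y$,
$$\pi\,y^*Ax=\int_0^\pi 2e^{i\phi}\,y^*H_\phi x\,d\phi .$$
Now $2|y^*H_\phi x|\le\lambda_{\max}(H_\phi)-\lambda_{\min}(H_\phi)$, which is at most the width of $\Omega$ in direction $\phi$. By Cauchy's perimeter formula, these widths integrate to $\ell$. Taking $x\in\mathcal K$ and $y\perp\mathcal K$ proves the bound on $R$.

Let $\tau$ be the distance from $z$ to $\Omega$. Since $\|(A-z)x\|\ge|x^*Ax-z|$ for unit $x$, we have $\sigma(z)\ge\max\{s,\tau\}$. By Steiner's formula, the points within distance $\tau$ of $\Omega$ cover an area $|\Omega|+\ell\tau+\pi\tau^2$.

The matrix $(A-z)Q$ has rank $N$ everywhere, and the largest degree of its maximal minors is $N$. Lemmas 5 and 7 therefore give
$$
\begin{aligned}
\frac{\pi N}m&\le\frac{|\Omega|}{s^2}+\int_0^\infty\left(\frac{\ell}{\max\{s,\tau\}^2}+\frac{2\pi\tau\|R\|}{\max\{s,\tau\}^3}\right)d\tau\\
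&=\frac{|\Omega|}{s^2}+\frac{2\ell+3\pi\|R\|}{s}\ \le\ \frac{|\Omega|}{s^2}+\frac{5\ell}s .
\end{aligned}
$$
With $\nu=m/(\pi N)$, this reads $s^2\le\nu|\Omega|+5\nu\ell s$. Hence $s\le\sqrt{\nu|\Omega|}+5\nu\ell$.

For general $p$, choose orthonormal vectors $x_1,\dots,x_p\in\mathcal K$ successively. At step $j$, compress $A$ to the orthogonal complement of $x_1,\dots,x_{j-1}$, and intersect $\mathcal K$ with that complement. The numerical range stays in $\Omega$, the defect does not increase, and the dimension is at least $N-p+1$. The case already proved supplies $x_j$ such that $Ax_j$ is within $\sqrt{\nu|\Omega|}+5\nu\ell$ of $\operatorname{span}\{x_1,\dots,x_j\}$, with $\nu$ as in the theorem. Summing the squares proves the claim. $\square$

**Proof of Theorem 3.ii):** Translating $A$ and multiplying it by a unimodular scalar preserve residuals. We may thus assume that $\Omega$ is centered at zero, with real semi-axis $\alpha$ and imaginary semi-axis $\beta\le\alpha$.

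Take the matrix $T$ of Lemma 8 of order $N+2$, with $\omega_j^2=j/(N+1)$. For unit $x$, the number $\zeta=x^*Sx$ has modulus at most one, and
$$x^*Tx=\alpha\operatorname{Re}\zeta+i\beta\operatorname{Im}\zeta\in\Omega.$$
The matrix $A$ will act as $T$ on each of $N+p$ mutually orthogonal chains of $N+2$ orthonormal vectors, and as zero on their complement. We choose the chain vectors while the algorithm runs.

When a query arrives, consider its component orthogonal to all vectors chosen so far. If this component is nonzero, normalize it and make it the first vector of a new chain. Then extend every started chain by one new orthonormal vector. Because $T$ is tridiagonal, the products of the query with $A$ and $A^*$ are now determined, and later choices do not affect them.

After $N$ queries there are at most $N$ chains, each of length at most $N+1$. Starting at most $p$ further chains places the output $\mathcal Y$ in the span of the chosen vectors. Complete all chains, which is possible because $n\ge(N+2)(N+p)$. Lemma 8 gives $\operatorname{res}(\mathcal Y)^2\ge p\alpha\beta/(N+1)$, and $|\Omega|=\pi\alpha\beta$. $\square$

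**Proof of Theorem 4.i):** Note that $L>1$. Suppose first that $N<8L$, so that the bound on $|\lambda|$ is vacuous. If $\dim\mathcal K_N(A,b)<N$, this space is invariant and contains an eigenvector. Otherwise Theorem 3.i), with the unit disc as $\Omega$, gives a residual of at most $N^{-1/2}+10/N\le29\sqrt L/N$.

From now on let $N\ge8L$. We construct a nearby matrix with the same Krylov spaces, and show that its log-volume is small at one point and large at a nearby point. This forces large curvature, and hence a small residual.

*Step 1: a point where the resolvent is large.* Put $\kappa=\sqrt{n/\eta}$ and $\mathcal R(z)=(z-A)^{-1}$. Let $z_1$ have the largest modulus among the points with $\sigma_{\min}(z-A)\le1/(\kappa N)$. Then $|z_1|>\varrho(A)$, and
$$\|\mathcal R(z)\|\le\kappa N=\|\mathcal R(z_1)\|\qquad\text{for }|z|\ge|z_1|.$$
For a fixed unit vector $y$, the event $|y^*b|<1/\kappa$ has probability $1-(1-\kappa^{-2})^{n-1}\le\eta$. Applying this to a leading right singular vector of $\mathcal R(z_1)$ gives $\|\mathcal R(z_1)b\|\ge N$ with probability at least $1-\eta$. We work on this event.

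Let $z_0$ have the largest modulus among the points with $|z|\ge|z_1|$ and $\|\mathcal R(z)b\|\ge N$. Put $r=|z_0|$. Then $\varrho(A)<r\le1+1/N\le2$, and
$$\|\mathcal R(z)b\|\le N=\|\mathcal R(z_0)b\|\qquad\text{for }|z|\ge r.$$

*Step 2: a perturbation that preserves the Krylov space.* Put $f=\mathcal R(z_0)b/N^2$ and $B=A+bf^*$. Then $\|B-A\|=1/N$ and $\mathcal K_N(B,b)=\mathcal K_N(A,b)$. The row vector $w^*=f^*\mathcal R(z_0)$ satisfies
$$w^*b=1,\qquad\|w\|\le\kappa,\qquad w^*(z_0-B)=0.$$
Consequently, for every polynomial $q$,
$$|q(z_0)|=|w^*q(B)b|\le\kappa\,\|q(B)b\|. \tag{8}$$

The function $\varphi(z)=f^*\mathcal R(z)b$ is holomorphic and bounded by one for $|z|\ge r$, and it vanishes at infinity. The Schwarz lemma gives $|\varphi(z)|\le r/|z|$. For $|z|>r$, the matrix $z-B$ is therefore invertible, and
$$(z-B)^{-1}b=\frac{\mathcal R(z)b}{1-\varphi(z)}.$$
On the circle $|z|=r(1+1/N)$, this vector has norm at most $N(N+1)$. Cauchy's integral formula yields
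$$\|B^Nb\|\le r^{N+1}(1+1/N)^{N+1}N(N+1)\le16N^2r^N. \tag{9}$$

If $b,Bb,\dots,B^Nb$ are linearly dependent, then (8) shows that $z_0$ is a root of the minimal polynomial of $b$ under $B$. In that case $\mathcal K_N$ contains an eigenvector of $B$ with eigenvalue $z_0$. Its residual for $A$ is at most $1/N$, and we are done. Assume now that these vectors are independent.

*Step 3: the volume as an extremal problem.* Define
$$u(z)=\log\max_{q\ne0,\ \deg q\le N}\frac{|q(z)|^2}{\|q(B)b\|^2}.$$
Taking $q=1$ shows that $u\ge0$. Let $Q$ be an orthonormal basis of $\mathcal K_N$, and let $F=(B-z)Q$, which has full rank for all $z$. Normalizing $q(z)=1$ gives
$$e^{-u(z)}=\operatorname{dist}(b,\operatorname{range}F)^2=\frac{\det([b,F]^*[b,F])}{\det(F^*F)}.$$
The numerator does not depend on $z$. Indeed, the vectors $b,(B-z)b,\dots,(B-z)B^{N-1}b$ arise from $b,Bb,\dots,B^Nb$ by a triangular transformation with unit diagonal. Lemma 7 with $m=1$ therefore gives
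$$0\le\mathcal Lu(z)\le\sigma_{\min}((B-z)Q)^{-2}. \tag{10}$$

*Step 4: comparison of two points.* Put $h=16L/N\le2$ and $z_2=z_0(1+h/r)$. By (8), $u(z_0)\le\log(n/\eta)$. Taking $q(\zeta)=\zeta^N$, and using (9) together with $\log(1+h/r)\ge h/4$, gives
$$u(z_2)\ge2N\log(1+h/r)-2\log(16N^2)\ge8L-4\log(4N).$$

Let $D$ be the disc $|z-z_0|\le2h$, and let $s$ be the minimum of $\sigma_{\min}((B-z)Q)$ on $D$. Let $H\ge0$ be the harmonic function on $D$ with boundary values $u$. By (10) and the maximum principle,
$$u\le H\le u+\frac{4h^2-|z-z_0|^2}{s^2}\qquad\text{on }D.$$
Harnack's inequality gives $H(z_2)\le3H(z_0)$. Hence
$$8L-4\log(4N)\le3\log(n/\eta)+12h^2/s^2.$$
Since $4\log(4N)+3\log(n/\eta)\le4L$, we obtain $s^2\le3h^2/L$, so $s\le28\sqrt L/N$.

Take $\lambda\in D$ and a unit $x\in\mathcal K_N$ with $\|(B-\lambda)x\|=s$. Then $\|Ax-\lambda x\|\le s+1/N\le29\sqrt L/N$, and $|\lambda|\ge r-2h\ge\varrho(A)-32L/N$. $\square$

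**Proof of Theorem 4.ii):** Let $\mu$ be the law of $\zeta=\chi e^{-\xi/N}$, where $\chi$ is a uniform $(N+1)$-th root of unity and $\xi$ is an independent binomial variable with parameters $t$ and $1/2$. The monomials $1,\zeta,\dots,\zeta^N$ are orthogonal in $L^2(\mu)$. Their squared norms are
$$m_j=e^{t\psi(2j/N)},\qquad\psi(x)=\log\frac{1+e^{-x}}2 .$$
On polynomials of degree less than $N$, multiplication by $\zeta$ thus acts as the shift $S$ of Lemma 8, with $\omega_j^2=m_j/m_{j-1}$.

On $[0,2]$ we have $\psi'\ge-1/2$ and $\psi''\ge1/10$. Therefore $\omega_j^2\ge e^{-t/N}\ge1/e$ for $1\le j\le N$, and $\omega_j^2/\omega_{j-1}^2\ge1+0.4\,t/N^2$ for $2\le j\le N$. Lemma 8 applies with $c=t/(7N^2)$ and $p=\alpha=\beta=1$. It gives
$$\|(\zeta-\lambda)q\|_{L^2(\mu)}^2\ge\frac t{7N^2}\,\|q\|_{L^2(\mu)}^2\qquad(\deg q<N,\ \lambda\in\mathbb C). \tag{11}$$

The measure $\mu$ has at most $4N^2$ atoms, and each satisfies $n\mu(\zeta)\ge n2^{-t}/(2N)\ge64N^2$. Choose integers $n_\zeta$ that sum to $n$, with $|n_\zeta-n\mu(\zeta)|\le1$. Let $A$ be diagonal, with each $\zeta$ repeated $n_\zeta$ times.

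Scaling $b$ does not change its Krylov space, so we may take $b$ standard complex Gaussian. The squared norm of its component in the $\zeta$-eigenspace has mean and variance $n_\zeta\ge32N^2$. By Chebyshev's inequality, it lies in $[n_\zeta/2,3n_\zeta/2]$ except with probability at most $1/(8N^2)$. With probability at least $1/2$ this holds for all atoms, and then every polynomial $q$ satisfies
$$\tfrac n4\|q\|_{L^2(\mu)}^2\le\|q(A)b\|^2\le\tfrac{9n}4\|q\|_{L^2(\mu)}^2.$$
Together with (11), this gives $\|Ax-\lambda x\|^2\ge t\|x\|^2/(63N^2)$ for all $x\in\mathcal K_N(A,b)$. $\square$

## 4 Verification of Results on Examples

Three examples that can be solved in closed form illustrate the theory. No numerical experiments are reported.

*Eigenvalues of equal modulus.* Let $A=\operatorname{diag}(1,-1)$ and $X=(1,1)^*$. The unshifted power method has residual one at every step. With a shift $z$, put $y=\log|(1-z)/(1+z)|$. Then
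$$g_k=\frac{\cosh(ky)}{\cosh^ky},\qquad\operatorname{res}(\mathcal Y_k)=\frac1{\cosh(ky)}.$$
For $k\ge2$, the only locally maximizing shifts are $z=\pm1$, and both give exact eigenvectors. For a uniform shift, $y$ has density $\frac12\cosh^{-2}y$, so $\mathbb E\operatorname{res}(\mathcal Y_k)^2\sim1/k$. The rate in Theorem 1.ii) is thus attained already by a Hermitian matrix of order two. Arbitrary dimension and non-normality cost at most a factor of four asymptotically.

*A Jordan block.* Let $Ae_j=e_{j+1}$ for $j<n$ and $Ae_n=0$. Take $b=e_1$ and $N<n$. The Gram matrix of $(A-z)Q$ is tridiagonal Toeplitz, with least eigenvalue $1+|z|^2-2|z|\cos\frac{\pi}{N+1}$. The best residual in $\mathcal K_N$ is therefore $\sin\frac{\pi}{N+1}$, although $A$ has no eigenbasis. Replacing the first $N$ weights by $\sqrt{j/N}$ raises it to at least $N^{-1/2}$, by Lemma 8. The worst case for the residual comes from slowly increasing weights, which make the commutator uniformly positive on the Krylov space.

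*A real rotation.* If $A$ rotates $\mathbb R^2$ by a right angle, every real line has residual one. Complex shifts and complex subspaces are therefore necessary in Theorem 1, even when the matrix and the starting point are real.
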